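# When additional links destroy weighted average consensus in infinite networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether extra communication can prevent infinitely many agents from agreeing. The agents are integrators on a connected, locally finite graph. They are coupled through symmetric, bounded, time-varying links and seek the average of their states with respect to summable weights. In a finite network, switching on further links never destroys consensus. We prove that this remains true for all weights if and only if the graph does not contain an infinite ladder. On graphs containing an infinite grid, such as $\mathbb Z^d$ with $d\ge2$, it fails for *every* choice of weights. There it fails even for open multi-agent systems with constant link strengths: plugging in extra agents of arbitrarily small total weight can preserve almost all of the disagreement forever. For $n$ agents of equal weight, additional links can increase the convergence time by a factor of order $n$, and by no more. For $n$ agents of arbitrary weights, they reduce the decrease of the mean-square error by at most a factor polynomial in $n$.

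## I. Introduction

In many large networks, agents connect and disconnect over time, and their number is not known in advance. Such a network is often analyzed through a simpler one, obtained by including agents and links that may be absent or by discarding unreliable ones. This raises a basic question: *if a network reaches consensus, does every network with more communication also reach it?*

Noroozi, Mironchenko, Kawan and Zamani [1] propose to over-approximate an open multi-agent system by a countable network. To give the average a meaning, they assign summable weights $\alpha_i$ to the agents and use a diffusive coupling that conserves $\sum_i\alpha_ix_i$. They treat time-varying infinite networks as a separate application. Since joining and leaving make the coupling time-varying, we study the question above for their protocol with time-varying links.

For finitely many agents the answer is positive. By a theorem of Hendrickx and Tsitsiklis [2], consensus holds exactly when the links of infinite integrated strength form a connected graph. Related discrete-time criteria appear in [3], [4]. For a continuum of symmetrically coupled agents, Hendrickx and Olshevsky [5] prove convergence in distribution and show that individual agents need not converge. Sufficient conditions for agreement are known for time-varying graphons [6] and for countable switching sender networks [7]. These works do not decide our question for infinite networks.

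A related question has been studied for Markov chains. Peres and Winkler [8] prove that extra updates cannot delay the mixing of a monotone spin system started from an extremal state. Holroyd [9] shows by small examples that they can delay the mixing of colorings and permutations. Adding an edge can also lower the spectral gap of a simple random walk [10], but that operation changes the stationary distribution. In our setting the weights stay fixed.

We show that additional links can destroy consensus altogether, and we determine the graphs on which this happens for some weights. On lattices of dimension at least two it happens for all weights. The mechanism is borrowed from the regenerator of Stirling's heat engine. A light group of agents shuttles between two heavy groups and gradually equalizes them. If it also visits a row of intermediate groups, it leaves almost all of its excess with them and collects it again on the way back. Nearly lossless motion also underlies the continuum example in [5, Thm. 1.2], where it produces oscillations.

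We also quantify the effect in finite networks. The worst slowdown for $n$ equal weights has exact order $n$, and in the mean-square sense a polynomial bound holds regardless of the weights. To our knowledge, neither the classification nor these bounds have appeared before.

Section II introduces the model, and Section III collects the parts of the finite theory that survive. Regenerators are analyzed in Section IV, and the main theorem is proved in Section V. Section VI treats open and finite networks, and Section VII concludes. Auxiliary proofs are in the Appendix.

## II. Preliminaries

### A. Notation

Throughout, $G=(\mathcal V,\mathcal E)$ is a connected, locally finite, undirected graph with at least two nodes, and $\mathcal N_i$ is the set of neighbors of $i$. A set of nodes is *connected* if it is nonempty and induces a connected subgraph. Two disjoint sets are *adjacent* if an edge joins them. Sums $\sum_{\{i,j\}}$ run over unordered pairs of distinct nodes, and $\mathbb N=\{1,2,\dots\}$.

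*Weights* are numbers $\alpha_i>0$ with $\sum_i\alpha_i=1$. We put $\alpha(S):=\sum_{i\in S}\alpha_i$. The set of all weights is a $G_\delta$ subset of $\ell^1(\mathcal V)$, hence a Baire space. A property holds for *generic* weights if it holds on a dense $G_\delta$ subset of this space.

For $x,y\in\ell^\infty(\mathcal V)$ we write
$$
\bar x:=\sum_i\alpha_ix_i,\qquad \langle x,y\rangle:=\sum_i\alpha_ix_iy_i,\qquad \|x\|_p^p:=\sum_i\alpha_i|x_i|^p\quad(p=1,2).
$$
The consensus error $\|x-\bar x\|_1$ is the quantity $|e|_1$ of [1].

An *averaging matrix* is a stochastic matrix that preserves $\bar x$. By Jensen's inequality, it is nonexpansive for $\|\cdot\|_1$, $\|\cdot\|_2$ and the sup-norm $|\cdot|_\infty$. For a finite set $S$, the averaging matrix $E_S$ replaces the entries in $S$ by their weighted mean and keeps all others. It is an orthogonal projection for $\langle\cdot,\cdot\rangle$.

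### B. Time-varying and open networks

A *coupling* is a family $a$ of measurable functions $a_{ij}=a_{ji}:\mathbb R_+\to[0,1]$ that vanish unless $\{i,j\}\in\mathcal E$. It defines the network
$$
\Sigma(a):\qquad \dot x_i=-\sum_{j\in\mathcal N_i}\alpha_ja_{ij}(t)(x_i-x_j),\qquad i\in\mathcal V,
$$
on $\ell^\infty(\mathcal V)$. This is the protocol of [1, Sec. VI-B] for scalar integrators, with the coupling gain absorbed into the time scale. We write $a\le b$ if $a_{ij}(t)\le b_{ij}(t)$ for all $i,j,t$.

The network has the form $\dot x=-L_a(t)x$, where $I-L_a(t)$ is an averaging matrix. Picard iteration for $e^tx(t)$ therefore gives unique bounded solutions and shows that the transition matrices are averaging matrices. In particular, the consensus error never increases. By symmetry, for every bounded $v$,
$$
\langle v,\dot x\rangle=-\sum_{\{i,j\}}\alpha_i\alpha_ja_{ij}(v_i-v_j)(x_i-x_j). \tag{1}
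$$

Let $x$ solve $\Sigma(a)$ and $y$ solve $\Sigma(b)$, with $x(s)=y(s)$. Then $x-y$ solves $\Sigma(a)$ with the forcing term $(L_b-L_a)y$. Variation of constants yields
$$
\|x(t)-y(t)\|_1\le2\int_s^t\sum_{\{i,j\}}\alpha_i\alpha_j|b_{ij}-a_{ij}|\,|y_i-y_j|\,d\tau. \tag{2}
$$

To model open systems, fix constant *link strengths* $w_{ij}=w_{ji}\in(0,1]$ on the edges. A *schedule* assigns to each time $t$ a finite connected set $S(t)$ of agents that are plugged in, with finitely many switches on bounded intervals. Its coupling $a^S$ equals $w_{ij}$ on the edges inside $S(t)$ and zero elsewhere. Unplugged agents keep their states and may return.

If a finite connected set $S$ is plugged in for a slot of length $\tau$, the transition matrix tends to $E_S$ as $\tau\to\infty$. Hence long slots approximate any finite product of such matrices $E_S$, in the operator norm induced by $|\cdot|_\infty$.

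### C. Ladders and grids

**Definition II.1.** The graph $G$ *contains* a graph $H$ if there are disjoint finite connected sets $X_v\subset\mathcal V$, indexed by the nodes of $H$, such that $X_v$ and $X_{v'}$ are adjacent whenever $v$ and $v'$ are. The *ladder* is $\mathbb N\times\{0,1\}$ and the *grid* is $\mathbb N^2$, both with nearest-neighbor edges.

Trees and finite graphs do not contain the ladder. The lattices $\mathbb Z^d$ with $d\ge2$ contain the grid.

**Lemma II.2.** *Let $A_0,B_0\subset\mathcal V$ be disjoint connected sets.*

*(i) There is a partition of $\mathcal V$ into connected sets $A\supset A_0$ and $B\supset B_0$ such that every edge between $A$ and $B$ has an endpoint in $A_0$.*

*(ii) If infinitely many edges join $A_0$ and $B_0$, then $G$ contains the ladder.*

The proof is in Appendix A.

## III. Consensus and persistent links

**Definition III.1.** The network $\Sigma(a)$ *reaches consensus* if $\|x(t)-\bar x\|_1\to0$ for every initial time and every bounded initial state. The pair $(G,\alpha)$ is *link-monotone* if, whenever $a\le b$ and $\Sigma(a)$ reaches consensus, so does $\Sigma(b)$.

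By dominated convergence, consensus is equivalent to $x_i(t)\to\bar x$ for all $i$.

**Remark III.2.** For integrators on an infinite graph, consensus cannot be strengthened to the exponential estimate considered in [1]. If $x(0)=\mathbf 1_{\{i\}}$, then $x_i(t)\ge e^{-t\alpha(\mathcal N_i)}$. The error at time $t$ is thus at least $e^{-t\alpha(\mathcal N_i)}-\alpha_i$ times the initial error. By local finiteness, this factor tends to $1$ as $i$ leaves every finite set.

Our Lyapunov function is Gini's mean difference
$$
V(x):=\sum_{\{i,j\}}\alpha_i\alpha_j|x_i-x_j|,
$$
a weighted counterpart of the sums of sorted states used in [2]. It is a seminorm, and the triangle inequality gives
$$
\tfrac12\|x-\bar x\|_1\le V(x)\le\|x-\bar x\|_1,\qquad V(x)\le\|x\|_1. \tag{3}
$$

**Lemma III.3.** *Every solution of $\Sigma(a)$ satisfies*
$$
\int_s^t\sum_{\{i,j\}}(\alpha_i+\alpha_j)\,\alpha_i\alpha_ja_{ij}|x_i-x_j|\,d\tau\le V(x(s))-V(x(t)). \tag{4}
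$$

*Proof.* The components of $x$ have a common Lipschitz constant, so $V(x(t))$ is Lipschitz and can be differentiated termwise almost everywhere. Its derivative is $\langle v,\dot x\rangle$ with $v_i:=\sum_k\alpha_k\operatorname{sgn}(x_i-x_k)$ and $\operatorname{sgn}0=0$. If $x_i>x_j$, every $k$ contributes a nonnegative amount to $v_i-v_j$, and $k=i,j$ contribute $\alpha_i+\alpha_j$. Now apply (1). ∎

An edge is *persistent* if $\int_0^\infty a_{ij}\,dt=\infty$. The *persistent graph* consists of all nodes and the persistent edges.

**Proposition III.4.** *Let $a$ be a coupling.*

*(i) Every component of every solution converges, and the limits agree across persistent edges. In particular, $\Sigma(a)$ reaches consensus if its persistent graph is connected.*

*(ii) If $\emptyset\ne B\subsetneq\mathcal V$ and $\int_0^\infty\sum_{i\notin B,\,j\in B}\alpha_i\alpha_ja_{ij}\,dt<\infty$, then $\Sigma(a)$ does not reach consensus.*

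*Proof.* (i) By (4), each function $a_{ij}|x_i-x_j|$ is integrable. Hence $\dot x_i$ is integrable and $x_i$ converges. On a persistent edge, integrability forces the limit of $|x_i-x_j|$ to vanish. If all limits agree, they equal $\bar x$ by dominated convergence.

(ii) Apply (2) with $b=0$ and $y\equiv\mathbf 1_B$. For large $s$, the solution with $x(s)=\mathbf 1_B$ stays within $\frac12\|\mathbf 1_B-\alpha(B)\|_1$ of $\mathbf 1_B$. ∎

## IV. Regenerators and their properties

### A. One round trip

Let $F,R_1,\dots,R_m,P,Q$ be disjoint finite sets, where only $P$ and $Q$ may be empty. We call $F$ the *ferry* and $R_1,\dots,R_m$ the *stages* of a regenerator between $P$ and $Q$. Put
$$
f:=\alpha(F),\qquad \rho_l:=\frac{\alpha(R_l)}{f+\alpha(R_l)},\qquad M:=\sum_{l=1}^m\rho_l,\qquad h:=\frac1{1+M},
$$
and $z_l:=h(\rho_1+\dots+\rho_l)$, with $z_0=0$. The *capacity* $M$ counts the stages, discounting those that are light compared with the ferry.

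A round trip of the ferry is the product
$$
W:=E_{F\cup P}\,\big(E_{F\cup R_1}\cdots E_{F\cup R_m}\big)\,E_{F\cup Q}\,\big(E_{F\cup R_m}\cdots E_{F\cup R_1}\big).
$$
If the stages are unplugged, each $E_{F\cup R_l}$ becomes $E_F$, and the product reduces to $W_0:=E_{F\cup P}E_{F\cup Q}$.

**Lemma IV.1.** *(i) Let $u$ be bounded and equal to $0$ on $F\cup P$, to $1$ on $Q$, and to $z_{l-1}+h\in[0,1]$ on $R_l$. Then $\|Wu-u\|_1\le2fh$.*

*(ii) For $p\in P$, $q\in Q$, $K\in\mathbb N$ and bounded $x$,*
$$
|(W_0^Kx)_p-(W_0^Kx)_q|\le2(1-f)^{K-1}|x|_\infty .
$$

*Proof.* (i) On the way out, the ferry reaches $R_l$ with value $z_{l-1}$. Both sets then take the value $z_{l-1}+\rho_lh=z_l$. The ferry thus leaves the last stage with value $z_m=1-h$. Raise this value to $1$, which changes the state by $fh$ in $\|\cdot\|_1$. Then $E_{F\cup Q}$ has no effect.

On the way back, the ferry reaches $R_l$ with value $z_l+h$. Both sets take the value $z_l+(1-\rho_l)h=z_{l-1}+h$, so the stage is restored. The ferry ends with value $h$. Lower this value to $0$, again changing the state by $fh$. The state is now $u$, which $E_{F\cup P}$ fixes. Since all factors are nonexpansive, the two modifications alter the result by at most $2fh$.

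(ii) Every vector $W_0x$ is constant on $F\cup P$ and on $Q$. A further application of $W_0$ multiplies the difference of the two constants by
$$
\frac{\alpha(Q)}{f+\alpha(Q)}\cdot\frac{\alpha(P)}{f+\alpha(P)}\le1-f. \qquad ∎
$$

### B. Concatenating regenerators

Without the stages, the ferry equalizes $P$ and $Q$ after many more than $1/f$ trips. With them, it has little effect before about $M/f$ trips. We exploit this gap infinitely often.

**Assumption IV.2.** There are a partition of $\mathcal V$ into connected sets $A,B$ and nodes $p\in A$, $q\in B$ with the following property. For every $\delta\in(0,1]$ there are disjoint finite connected sets $F,R_1,\dots,R_m,P,Q$ such that

- $p\in P\subset A$ and $q\in Q\subset B$;
- $F$ is adjacent to each of the other sets;
- $\alpha(F\cup R_1\cup\dots\cup R_m)\le\delta$ and $M\ge1/\delta$.

**Proposition IV.3.** *Let Assumption IV.2 hold. For all link strengths $w$ and all $\varepsilon\in(0,1)$, there are schedules with $S(t)\subset S'(t)$ for all $t$ such that:*

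*(a) $\Sigma(a^S)$ reaches consensus.*

*(b) The solution of $\Sigma(a^{S'})$ with $y(0)=\mathbf 1_B$ satisfies*
$$
\|y(t)-\bar y\|_1\ge(1-\varepsilon)\|y(0)-\bar y\|_1>0\qquad\text{for all }t\ge0.
$$

*(c) The set $\bigcup_t\big(S'(t)\setminus S(t)\big)$ has weight at most $\varepsilon$.*

*Proof.* Choose $\delta_k\in(0,1]$ with
$$
9\sum_{k=1}^\infty\sqrt{\delta_k}\le\varepsilon\|\mathbf 1_B-\alpha(B)\|_1. \tag{5}
$$
Let $A_k$ and $B_k$ be increasing sequences of finite connected sets that exhaust $A$ and $B$.

The schedules consist of consecutive epochs. For epoch $k$, write $\delta=\delta_k$, take the sets from Assumption IV.2, and put $K:=1+\lceil1/(f\sqrt\delta)\rceil$. The schedule $S'$ plugs in $A_k$, then $B_k$, and then the sets occurring in $K$ round trips. The schedule $S$ uses the same slots, with $F$ in place of each $F\cup R_l$.

Choose all slots of length at least one, and so long that the transition matrices of the epoch are within $\sqrt\delta$ of
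$$
W^KE_{B_k}E_{A_k}\quad\text{for }S',\qquad W_0^KE_{B_k}E_{A_k}\quad\text{for }S.
$$
Let $t_k$ be the end of epoch $k$. Claim (c) holds because $\sum_k\delta_k\le\varepsilon$.

For (a), let $x$ solve $\Sigma(a^S)$ from time $s$. Every edge inside $A$ or inside $B$ is persistent. By Proposition III.4, the limits of the components are constant on $A$ and on $B$. Moreover, $(1-f)^{K-1}\le e^{-1/\sqrt\delta}\le\sqrt\delta$. For every epoch that starts after $s$, Lemma IV.1(ii) therefore gives
$$
|x_p(t_k)-x_q(t_k)|\le4\sqrt{\delta_k}\,|x(s)|_\infty .
$$
The two constants coincide, and consensus follows.

For (b), let $u$ be as in Lemma IV.1(i) on the ferry and the stages, and equal to $\mathbf 1_B$ elsewhere. Then $u=0$ on $P$, $u=1$ on $Q$, and $\|u-\mathbf 1_B\|_1\le\delta$. Since $h\le\delta$,
$$
\|W^K\mathbf 1_B-\mathbf 1_B\|_1\le2\delta+2Kfh\le2\delta+2\delta\Big(2f+\frac1{\sqrt\delta}\Big)\le8\sqrt\delta .
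$$
The matrices $E_{A_k}$ and $E_{B_k}$ fix $\mathbf 1_B$. Hence the transition matrix of epoch $k$ moves $\mathbf 1_B$ by at most $9\sqrt{\delta_k}$. Nonexpansiveness gives
$$
\|y(t_k)-\mathbf 1_B\|_1\le9\sum_{j\le k}\sqrt{\delta_j}.
$$
By (5), claim (b) holds at the times $t_k\to\infty$. It holds at all times because the error is nonincreasing. ∎

## V. Link-monotonicity theorem

We can now state the main result.

**Theorem V.1.** *Let $G$ be connected and locally finite.*

*(i) If $G$ does not contain the ladder, then $(G,\alpha)$ is link-monotone for all weights $\alpha$. In this case $\Sigma(a)$ reaches consensus if and only if its persistent graph is connected.*

*(ii) If $G$ contains the ladder, then for generic weights $\alpha$ the pair $(G,\alpha)$ fails to be link-monotone.*

*(iii) If $G$ contains the grid, then for all weights $\alpha$ the pair $(G,\alpha)$ fails to be link-monotone.*

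*In (ii) and (iii), the failure is realized by schedules as in Proposition IV.3.*

*Proof.* (i) Connectivity of the persistent graph is sufficient by Proposition III.4(i). Suppose that this graph is disconnected. Let $A_0$ be one of its components and let $B_0$ be a single node outside $A_0$. Take $A,B$ from Lemma II.2(i). Every edge between $A$ and $B$ leaves $A_0$, so none is persistent. By Lemma II.2(ii), there are only finitely many such edges. Proposition III.4(ii) now excludes consensus. Link-monotonicity follows, since increasing the coupling can only enlarge the persistent graph.

For (ii) and (iii) it suffices to verify Assumption IV.2.

(ii) Let $X_k$ and $Y_k$, $k\in\mathbb N$, be the sets representing the two rails of the ladder. Extend $\bigcup_kX_k$ and $\bigcup_kY_k$ to a partition $A,B$ by Lemma II.2(i). Fix $p\in X_1$ and $q\in Y_1$. For $N,m\in\mathbb N$ put
$$
P:=\bigcup_{k\le N}X_k,\qquad Q:=\bigcup_{k\le N+1}Y_k,\qquad F:=\bigcup_{k=N+1}^{N+m+1}X_k,\qquad R_l:=Y_{N+1+l}.
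$$
These sets satisfy the first two requirements of Assumption IV.2.

Let $O_m$ be the set of weights such that $\alpha(F)<\min_{l\le m}\alpha(R_l)$ for some $N\ge m$. This set is open. It is also dense: given $\alpha$, choose $N$ so large that $\alpha(F)$ is small, and move almost all of the weight of $F$ to $p$. Hence $\bigcap_mO_m$ is a dense $G_\delta$ set.

For $\alpha$ in this intersection and every $m$, we obtain a regenerator with $M\ge m/2$. Its ferry and stages lie in $\bigcup_{k>m}(X_k\cup Y_k)$, whose weight tends to zero. This proves the third requirement.

(iii) Let $X_{ij}$, $(i,j)\in\mathbb N^2$, represent the grid. We identify a set of indices with the union of the corresponding sets $X_{ij}$. Extend the connected sets $\{i>j\}$ and $\{i\le j\}$ to a partition $A,B$. Fix $p\in X_{21}$ and $q\in X_{11}$.

For $N,r\ge2$ let $J:=\{N+1,\dots,N+r\}$ and
$$
\Omega:=\{1,\dots,N+r+1\}^2\setminus J^2,\qquad P:=\Omega\cap\{i>j\},\qquad Q:=\Omega\cap\{i\le j\}.
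$$
From any point of $P$, decreasing first $j$ and then $i$ leads to $(2,1)$ within $P$. From any point of $Q$, decreasing first $i$ and then $j$ leads to $(1,1)$ within $Q$. Thus both sets are connected.

The square $J^2$ has $2r$ lines, and each is adjacent to both $P$ and $Q$. Indeed, $J\times\{j\}$ is adjacent to $(N+r+1,j)\in P$ and $(N,j)\in Q$. Likewise, $\{i\}\times J$ is adjacent to $(i,N)\in P$ and $(i,N+r+1)\in Q$.

Let the ferry $F$ be the *lightest* of these lines. Removing $F$ from each of the $r$ lines that cross it leaves one or two connected pieces, each adjacent to $F$. Take all these pieces as stages.

Let $f_k$ be the weight of the intersection of $F$ with the $k$th crossing line, so that $\sum_kf_k=f$. The pieces of that line have total weight at least $f-f_k$. The function $s\mapsto s/(f+s)$ is increasing and subadditive, and therefore
$$
M\ge\sum_{k=1}^r\frac{f-f_k}{2f-f_k}\ge\sum_{k=1}^r\frac{f-f_k}{2f}=\frac{r-1}2 .
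$$
Given $\delta$, choose $r\ge1+2/\delta$, and then $N$ so large that $J^2$ has weight at most $\delta$. ∎

**Remark V.2.** An explicit example of degree three is the ladder itself, with weights proportional to $3^{-k}$ on one rail and $2^{-k}$ on the other. These weights lie in every $O_m$. Part (iii) applies well beyond lattices. By Halin's grid theorem [11], $G$ contains the grid whenever one of its ends contains infinitely many disjoint rays.

**Remark V.3.** Consensus can only be destroyed by changing infinitely many links. Suppose that $a$ and $b$ differ on finitely many edges, and let $y$ solve $\Sigma(b)$. Each $|y_i-y_j|$ is integrable against $b_{ij}$ by (4). If $a\le b$, the right-hand side of (2) thus tends to zero as $s\to\infty$, uniformly in $t$. Consensus then passes from $\Sigma(a)$ to $\Sigma(b)$.

## VI. Applications

We first return to the over-approximation of open systems. We then determine how much of the effect is visible in finite networks.

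### A. Open multi-agent systems

The infinite over-approximation of an open system is the time-invariant network $\Sigma(w)$, in which all agents are always present.

**Corollary VI.1.** *Let $G=\mathbb Z^d$ with $d\ge2$, and fix any weights $\alpha$ and link strengths $w$. There are schedules $S(t)\subset S'(t)$ such that $\Sigma(a^S)$ and $\Sigma(w)$ reach consensus, while $\Sigma(a^{S'})$ does not. The agents whose presence differs between the two schedules can have arbitrarily small total weight.*

*Proof.* The network $\Sigma(w)$ reaches consensus by Proposition III.4(i). The rest follows from Theorem V.1(iii) and Proposition IV.3. ∎

Thus consensus of an open system does not follow even from consensus of both an under-approximation and the over-approximation. Connectivity of the persistent graph remains a valid certificate.

### B. Slowdown in finite networks

Let $G$ be the complete graph on $n\ge2$ nodes. Since couplings may vanish on edges, the upper bounds below cover every graph on $n$ nodes.

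The *halving time* $T(a)$ is the infimum of all $T>0$ such that
$$
\|x(s+T)-\bar x\|_1\le\tfrac12\|x(s)-\bar x\|_1
$$
for all $s\ge0$ and all solutions of $\Sigma(a)$. It is finite exactly when the error decays exponentially, uniformly in the initial time. In that case the infimum is attained.

**Theorem VI.2.** *(i) If $a\le b$, then $T(b)\le10\,T(a)/\min_i\alpha_i$. For equal weights, this reads $T(b)\le10n\,T(a)$.*

*(ii) There is an absolute constant $c>0$ such that, for every $n\ge2$ and equal weights, there are periodic couplings $a\le b$ with $0<T(a)<\infty$ and $T(b)\ge cn\,T(a)$.*

*Proof.* (i) Let $\underline\alpha:=\min_i\alpha_i\le1/2$, and assume $T(a)<\infty$. Let $x$ and $y$ solve $\Sigma(a)$ and $\Sigma(b)$ from the same state at time $s$. Put $t:=s+2T(a)$, $V_0:=V(y(s))$ and $\Delta:=V_0-V(y(t))$.

By (3), $V(x(t))\le V_0/2$. By (2) and (4), $\|x(t)-y(t)\|_1\le\Delta/\underline\alpha$. Therefore
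$$
V_0-\Delta\le\frac{V_0}2+\frac\Delta{\underline\alpha},\qquad\text{so}\qquad\Delta\ge\frac{\underline\alpha}3V_0 .
$$
After $\lceil3\ln4/\underline\alpha\rceil\le5/\underline\alpha$ such intervals, $V(y)$ has dropped by a factor of at least four. By (3), the error has halved.

(ii) For bounded $n$ we may take $a=b\equiv1$ and decrease $c$. So let $n$ be large, and label the agents $0,\dots,n-1$.

Apply Lemma IV.1(i) with $F=\{0\}$, $R_l=\{l\}$ and $P=Q=\emptyset$. Then $u_0=0$ and $u_l=(l+1)/(n+1)$ for $l\ge1$, and
$$
\|Wu-u\|_1\le4/n^2,\qquad\|u-\bar u\|_1>1/8 .
$$
Let $r:=\lfloor\sqrt n/2\rfloor$. Split the agents into intervals $I_1,\dots,I_r$ of nearly equal size. Each has between $4r$ and $8\sqrt n$ elements. The orthogonal projection $E:=E_{I_1}\cdots E_{I_r}$ satisfies $\|Eu-u\|_2^2\le64/n$.

One period of $b$ realizes $EW^{2r^2}E$ by long slots, with unit link strengths. Let $\tau$ be the length of the period.

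To define $a$, choose for every ordered pair $(k,l)\in\{1,\dots,r\}^2$ a sender in $I_k$ and a receiver in $I_l$. These $2r^2$ agents can be chosen distinct and different from $0$. List them so that each sender immediately precedes its receiver. The coupling $a$ keeps both factors $E$. In the $j$th round trip it keeps one contact of the ferry with the $j$th agent on the list, and is zero otherwise.

*The coupling $a$ is fast.* In the product of the retained contacts, each receiver gives coefficient at least $1/4$ to its sender. After multiplication by $E$ on both sides, every matrix entry is at least $\frac14(8\sqrt n)^{-2}=1/(256n)$. For long slots, every entry of the actual period matrix is at least $1/(300n)$. This matrix is doubly stochastic, so it contracts the error by the factor $299/300$. Hence $T(a)\le301\tau$.

*The coupling $b$ is slow.* For $y\in[0,1]^n$ put $d(y):=\|y-u\|_2^2$. Orthogonality gives
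$$
d(Ey)=\|E(y-u)\|_2^2+\|Eu-u\|_2^2\le d(y)+64/n .
$$
Since all entries lie in $[0,1]$, we also have
$$
d(Wy)\le\|Wy-Wu\|_2^2+2\|Wu-u\|_1\le d(y)+8/n^2 .
$$
As $2r^2\le n/2$, the product $EW^{2r^2}E$ increases $d$ by at most $132/n$. For long slots, a period of $b$ increases it by at most $133/n$.

The solution with $y(0)=u$ thus satisfies $\|y(k\tau)-u\|_1\le\sqrt{133k/n}\le1/16$ for $k\le n/35000$. Its error has not yet halved, so $T(b)\ge\lfloor n/35000\rfloor\tau$. ∎

### C. A bound independent of the weights

For finite sections of an infinite network, $1/\min_i\alpha_i$ can grow arbitrarily fast with $n$. We now show that, in the mean-square sense, small weights cannot make the effect worse than polynomial.

Fix a horizon $t_*$ and an initial state $x^0$. The *dissipation* of $\Sigma(a)$ is the decrease of its mean-square error. By (1), it equals
$$
D_a:=\|x^0\|_2^2-\|x(t_*)\|_2^2=2\int_0^{t_*}\sum_{\{i,j\}}\alpha_i\alpha_ja_{ij}(x_i-x_j)^2\,dt .
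$$
Let $\beta(\alpha)$ be the least constant such that $D_a\le\beta(\alpha)D_b$ for all couplings $a\le b$ on the complete graph, all horizons and all common initial states.

**Theorem VI.3.** *There is an absolute constant $C$ such that, for every $n\ge2$ and all weights on $n$ nodes,*
$$
\frac{n-1}4\le\beta(\alpha)\le Cn^4\log^2n .
$$

The proof counts the oscillations of each agent at all scales. For a continuous function $\xi$ on $[0,t_*]$ and $\delta>0$, let $s_0=0$. Let $s_{k+1}$ be the first time after $s_k$ at which $|\xi-\xi(s_k)|=\delta$, if there is one. Write $N_\xi(\delta)$ for the number of these *exit times* $s_1,s_2,\dots$, and put
$$
\Theta(\xi):=\sum_{\delta\in2^{\mathbb Z}}\delta^2N_\xi(\delta).
$$

**Lemma VI.4.** *For Lipschitz functions $\xi,\eta$ on $[0,t_*]$,*
$$
\Big|\int_0^{t_*}(\eta-\eta(0))\,\dot\xi\,dt\Big|\le16\big(\Theta(\xi)+\Theta(\eta)\big).
$$

**Lemma VI.5.** *Every solution of $\Sigma(a)$ on $n$ nodes satisfies $\alpha_i\Theta(x_i)\le\kappa D_a$ for all $i$, where $\kappa:=128\,n\log_2(32n)$.*

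The proofs are in Appendices B and C.

*Proof of Theorem VI.3.* For the lower bound, let the lightest agent be the ferry and let every other agent be a stage. Then $\rho_l\ge1/2$ and $M\ge(n-1)/2$. Start from the vector $u$ of Lemma IV.1, and perform only the outward half of a round trip.

The $l$th contact dissipates $f\rho_lh^2$, so the total is $fMh^2$. If only the last contact is retained, it dissipates $f\rho_m(z_{m-1}+h)^2\ge\frac12fM^2h^2$. Letting the slot lengths tend to infinity gives $\beta(\alpha)\ge M/2$.

For the upper bound, let $x$ and $y$ solve $\Sigma(a)$ and $\Sigma(b)$ from $x^0$. The identity
$$
2\langle x^0,x^0-x(t_*)\rangle=D_a+\|x^0-x(t_*)\|_2^2
$$
yields
$$
\frac{D_a}2\le-\int_0^{t_*}\langle y,\dot x\rangle\,dt+\int_0^{t_*}\langle y-x^0,\dot x\rangle\,dt .
$$
By (1), the Cauchy–Schwarz inequality and $a\le b$, the first term is at most $\frac12\sqrt{D_aD_b}$.

For the second term, apply Lemma VI.4 to $\lambda x_i$ and $y_i/\lambda$, where $\lambda>0$. Since $\lambda x$ and $y/\lambda$ are again solutions, Lemma VI.5 bounds this term by $16n\kappa(\lambda^2D_a+\lambda^{-2}D_b)$. The infimum over $\lambda$ is $32n\kappa\sqrt{D_aD_b}$. Altogether,
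$$
D_a\le(1+64n\kappa)^2D_b. \qquad ∎
$$

## VII. Conclusions

For integrator networks with summable weights and symmetric time-varying links, additional links are harmless for all weights exactly when the graph does not contain the ladder. On graphs containing the grid, they can destroy consensus whatever the weights. In finite networks the same mechanism causes a slowdown, whose worst order is $n$ for equal weights.

Two questions remain open. On graphs that contain the ladder but not the grid, we have not determined whether exceptional link-monotone weights exist. We have also not closed the gap between the two bounds in Theorem VI.3.

## Appendix

### A. Proof of Lemma II.2

(i) Let $B$ be the component of $G-A_0$ that contains $B_0$, and let $A:=\mathcal V\setminus B$. Every other component of $G-A_0$ is adjacent to $A_0$ and not to $B$. Hence $A$ is connected, and all edges leaving $B$ end in $A_0$.

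(ii) We use the argument of König's lemma. Choose rooted spanning trees of $A_0$ and $B_0$, and let $\mathcal T_v$ consist of $v$ and its descendants. Call $(v,v')\in A_0\times B_0$ *rich* if infinitely many edges join $\mathcal T_v$ and $\mathcal T_{v'}$.

The pair of roots is rich. By local finiteness, every rich pair has a rich pair of children. We obtain rays $v_0,v_1,\dots$ and $v_0',v_1',\dots$ from the roots such that all pairs $(v_k,v_k')$ are rich.

The subtrees $U_k:=\mathcal T_{v_k}\setminus\mathcal T_{v_{k+1}}$ partition $A_0$, and the analogous subtrees $U_k'$ partition $B_0$. By richness, we can choose $0=k_1<k_2<\cdots$ and, for each $r$, an edge $e_r$ between some $U_i$ and some $U_j'$ with $k_r\le i,j<k_{r+1}$.

Let $X_r$ consist of the nodes $v_k$ with $k_r\le k<k_{r+1}$, together with the tree path from $v_i$ to the endpoint of $e_r$. Define $Y_r$ in the same way in $B_0$. These sets represent the ladder. ∎

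### B. Proof of Lemma VI.4

We refine Riemann sums one point at a time, following Young [12]. For dyadic $\delta$, let the partition $\mathcal P_\delta$ consist of $0$, $t_*$, and the exit times of $\xi$ and $\eta$ at all dyadic scales at least $\delta$. On each interval of $\mathcal P_\delta$, both functions oscillate by at most $2\delta$. Put
$$
I_\delta:=\sum_{[s,t]}\big(\eta(s)-\eta(0)\big)\big(\xi(t)-\xi(s)\big),
$$
where the sum runs over these intervals. Then $I_\delta=0$ for large $\delta$. Also, $I_\delta$ differs from the integral by at most $2\delta\int_0^{t_*}|\dot\xi|\,dt$.

Inserting a point $\tau$ into $[s,t]$ changes the sum by $(\eta(\tau)-\eta(s))(\xi(t)-\xi(\tau))$. Passing from $\mathcal P_{2\delta}$ to $\mathcal P_\delta$ takes at most $N_\xi(\delta)+N_\eta(\delta)$ insertions, each changing the sum by at most $(4\delta)^2$. Summing over $\delta$ proves the claim. ∎

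### C. Proof of Lemma VI.5

Sums of convex functions of the states are nonincreasing; compare [5, Lem. 2.3]. We use this fact level by level. Put
$$
\psi(\theta,t):=\sum_j\alpha_j\big(x_j(t)-\theta\big)_+,\qquad
\mu(\theta,t):=\sum_{j,k:\ x_k\le\theta<x_j}\alpha_j\alpha_ka_{jk}(x_j-x_k)\ge0 .
$$
For each $\theta$, identity (1) with $v_j=\mathbf 1_{\{x_j>\theta\}}$ gives $\partial_t\psi=-\mu$ for almost all $t$. Integrating the definition of $\mu$ gives
$$
\int_0^{t_*}\!\!\int_{\mathbb R}\mu\,d\theta\,dt=\frac{D_a}2. \tag{6}
$$

Fix $i$ and $\delta$, and let
$$
Z_\delta:=\big\{(\theta,t):\ \delta/(8n)\le|\theta-x_i(t)|\le2\delta\big\}.
$$
Consider one of the intervals $[s,s']=[s_k,s_{k+1}]$ defined by the exit times of $x_i$. Suppose that $x_i(s')=x_i(s)+\delta$; the other case is symmetric.

The values $x_j(s)$ cut $[x_i(s),x_i(s)+\delta]$ into at most $n$ gaps. Call a gap *long* if its length is at least $\delta/(2n)$. The long gaps have total length at least $\delta/2$, so the squares of their lengths sum to at least $\delta^2/(4n)$.

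Let $[v,v+g]$ be a long gap, and let $\tau\in[s,s']$ be the first time at which $x_i=v+g/2$. Consider
$$
\varphi(\theta):=\psi(\theta,s)-\psi(\theta,\tau)=\int_s^\tau\mu(\theta,t)\,dt\ge0 .
$$
On the gap, $\psi(\cdot,s)$ is affine. The function $\psi(\cdot,\tau)$ is convex, and its slope jumps by at least $\alpha_i$ at the midpoint. Therefore
$$
\varphi(\theta)-\frac{\alpha_i}2\min\{\theta-v,\ v+g-\theta\}
$$
is concave on the gap. It is nonnegative at both ends, hence throughout. Integration over the top quarter of the gap yields
$$
\int_{v+3g/4}^{v+g}\int_s^\tau\mu\,dt\,d\theta\ge\frac{\alpha_ig^2}{64}.
$$

On this rectangle we have $g/4\le\theta-x_i(t)\le2\delta$, so the rectangle lies in $Z_\delta$. Rectangles belonging to different gaps or different time intervals have disjoint interiors. Summing over them gives
$$
\iint_{Z_\delta}\mu\ge\frac{\alpha_i\,\delta^2N_{x_i}(\delta)}{256\,n}.
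$$
Each point belongs to $Z_\delta$ for at most $\log_2(32n)$ dyadic values of $\delta$. Summing over $\delta$ and using (6) completes the proof. ∎
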